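# ESPRESSO without Triangles: When the Factorized Model Is Harder than the Exact One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong Triadic Closure (STC) infers strong and weak ties from the topology of a network. The ESPRESSO model of Oettershagen and Sarpe makes STC probabilistic: it computes the best fully factorized approximation to a Gibbs distribution over edge labelings, with weak-edge penalty $\alpha$, violation penalty $\lambda$, and temperature $\gamma$. We show that the factorization can itself make the problem intractable. For all fixed positive rational parameters, we determine the complexity of ESPRESSO on triangle-free graphs. If $\lambda\le2\gamma$, or if $\alpha$ is below an explicit threshold $\alpha_c(\lambda,\gamma)$, the original mirror-descent algorithm comes within $\varepsilon$ of the global optimum in time polynomial in the graph size and $1/\varepsilon$, even where the objective is non-convex. For all other parameters, approximating the optimum within some constant per edge is NP-hard, already on bipartite graphs whose degree is bounded in terms of the parameters. On these same graphs, known polynomial-time algorithms find an optimal hard labeling, sample from the Gibbs distribution, and approximate its marginals. Our lower bound extends to mixtures of subexponentially many factorized distributions.

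## 1 Introduction

The distinction between strong and weak ties is central to social-network analysis [1]. The *Strong Triadic Closure* (STC) principle turns it into an inference problem: two strong ties that share a node should be closed by a third tie, and we look for a labeling with many strong ties that respects this rule [2].

Oettershagen and Sarpe [3] recently proposed ESPRESSO, which gives each edge a probability of being strong. A penalized STC cost defines a Gibbs distribution $\pi_\gamma$ over labelings. For tractability, ESPRESSO replaces $\pi_\gamma$ with the closest fully factorized distribution, i.e., with its naive mean-field approximation [4]. They prove that the resulting objective $F$ is convex exactly when $\gamma$ is at least a spectral threshold $\gamma_c$, and that their algorithm N-ESPRESSO converges to the global optimum when $\gamma>\gamma_c$. Below $\gamma_c$ the probabilities are often more decisive, but no global guarantee is given. Two questions follow. How far can the guarantee be extended? And is the factorized problem always at least as easy as the one it replaces?

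Existing lower bounds do not answer the second question. Jain, Koehler, and Mossel [5] prove that the mean-field objective of a general Ising model is NP-hard to approximate, but the exact free energy is equally hard on their instances. Sharp spectral hardness results are also known for partition functions [6, 7]. These reductions encode a hard combinatorial problem in the Gibbs distribution itself.

We study *triangle-free* graphs, which include all two-mode networks. Here $\pi_\gamma$ is an antiferromagnetic two-spin system on a line graph. For bounded degree, such systems admit efficient sampling and approximate counting at every temperature [8, 9, 10], a property that is lost on slightly larger graph classes [11]. Thus no hard problem can be encoded in $\pi_\gamma$ in the usual way, and any hardness of ESPRESSO must come from the factorization.

We show that the factorization does create hardness, and we find exactly the parameters for which it does. To our knowledge, naive mean-field optimization was not previously known to be NP-hard on a class of models where both sampling and finding a most likely configuration take polynomial time. For fixed positive rational $\alpha,\lambda,\gamma$, **our contributions are:**

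1. We identify an explicit threshold $\alpha_c(\lambda,\gamma)$. If $\lambda>2\gamma$ and $\alpha>\alpha_c$, then $\min F$ is NP-hard to approximate within some constant per edge on bipartite graphs of bounded degree (Theorem 3.2). The constant and the degree bound depend on the parameters. This region contains every $\alpha>0$ once $\lambda\ge3\gamma$.

2. We show that the lower bound is tight. For all other parameters, N-ESPRESSO approximates $\min F$ within $\varepsilon$ on every triangle-free graph, in time polynomial in the graph size and $1/\varepsilon$ (Theorem 3.1). This includes a region where $F$ is non-convex.

3. We separate ESPRESSO from the model it approximates. On our hard instances, the hard STC cost and the Gibbs marginals are tractable by known results. Unless $\mathbf P=\mathbf{NP}$, the ESPRESSO probabilities are not, and mixtures of subexponentially many factorized distributions remain hard to optimize (Section 3.4).

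## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m\ge1$ edges, and maximum degree $d_{\max}$. A *wedge* is a pair of edges $\{u,v\},\{v,w\}$ with $\{u,w\}\notin E$, and $\mathcal W$ is the set of wedges. The *Gallai graph* has node set $E$ and edge set $\mathcal W$. We write $M$ for its adjacency matrix and $B\le2(d_{\max}-1)$ for its maximum degree. For $p\in[0,1]^m$ we let $c_e(p)\doteq(Mp)_e$ and $S_v(p)\doteq\sum_{e\ni v}p_e$.

Let $h(x)\doteq x\log x+(1-x)\log(1-x)$, with $h(0)=h(1)=0$. Then $h'(x)=\operatorname{logit}x=\log\frac x{1-x}$ and $h''(x)=\frac1{x(1-x)}\ge4$. The inverse of logit is the sigmoid $\sigma$.

We recall the following from [3]. The *hard STC cost* of a labeling $z\in\{0,1\}^m$ and its Gibbs distribution are

$$\mathrm C(z)\doteq\alpha\sum_e(1-z_e)+\lambda\sum_{\{e,e'\}\in\mathcal W}z_ez_{e'},\qquad \pi_\gamma(z)\doteq e^{-\mathrm C(z)/\gamma}/\mathcal Z_\gamma .$$

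ESPRESSO minimizes $F(p)\doteq\mathrm C(p)+\gamma\sum_eh(p_e)$ over $[0,1]^m$, and we write $F^*$ for the minimum. If $q_p$ is the product distribution with marginals $p$, then

$$\gamma\,\mathrm{KL}(q_p\,\|\,\pi_\gamma)=F(p)+\gamma\log\mathcal Z_\gamma. \tag{1}$$

The function $F$ is convex iff $\gamma\ge\gamma_c\doteq\lambda\xi_-/4$, where $-\xi_-$ is the smallest eigenvalue of $M$ [3, Lemma 1].

We use the normalization $a\doteq\alpha/\gamma$, $b\doteq\lambda/\gamma$, and $f\doteq F/\gamma-am$, so that

$$\nabla_ef(p)=\operatorname{logit}p_e-a+b\,c_e(p). \tag{2}$$

In this notation, N-ESPRESSO [3, Algorithm 1] starts from $p^0=\frac12\mathbf 1$ and iterates

$$\operatorname{logit}p_e^{k+1}=\operatorname{logit}p_e^k-\nabla_ef(p^k)/L,\qquad L\doteq1+bB/4. \tag{3}$$

Throughout, $\alpha,\lambda,\gamma$ are fixed positive rationals, and hidden constants may depend on them.

## 3 The ESPRESSO model on triangle-free graphs

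From now on $G$ is triangle-free, so any two edges with a common node form a wedge.

**Objective function.** For all $x\in\mathbb R^m$ we have $x^\top Mx=\sum_vS_v(x)^2-2\|x\|_2^2$. Hence

$$f(p)=\sum_{e\in E}\psi(p_e)+\frac b2\sum_{v\in V}S_v(p)^2,\qquad\psi(x)\doteq h(x)-ax-bx^2. \tag{4}$$

It also follows that $\gamma_c\le\lambda/2$. Equality holds if $G$ has an even cycle, as seen by letting $x$ alternate between $1$ and $-1$ along it. Thus $F$ is convex on all triangle-free graphs iff $b\le2$.

**The threshold.** For $b>2$, let $t\doteq\frac12\big(1-\sqrt{1-2/b}\big)$ be the smaller root of $2bt(1-t)=1$, and define

$$a_c\doteq\operatorname{logit}t+2bt=\log\frac t{1-t}+\frac1{1-t},\qquad\alpha_c\doteq\gamma a_c. \tag{5}$$

We call the parameters *hard* if $\lambda>2\gamma$ and $\alpha>\alpha_c$, and *easy* otherwise. The case $\alpha=\alpha_c$ does not occur: $t$ is algebraic and $t\ne\frac12$, so $a_c$ is transcendental by Lindemann's theorem.

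The value $a_c$ decreases with $b$; see Table 1. In particular, the parameters are hard whenever $\lambda>2\gamma$ and $\alpha\ge2\gamma$, and whenever $\lambda\ge3\gamma$.

| $\lambda/\gamma$ | $\to2$ | $9/4$ | $8/3$ | $3$ |
|---|---|---|---|---|
| $\alpha_c/\gamma$ | $\to2$ | $0.807$ | $0.235$ | $-0.049$ |

*Table 1: Values of the threshold in Eq. (5), rounded.*

### 3.1 Objective properties

The bound $\xi_-\le2$ comes from applying $\sum_{i\ne j}x_ix_j\ge-\sum_ix_i^2$ at every node, where the first sum is over ordered pairs. We refine this inequality by taking the current probabilities into account. The reweighting is in the spirit of the potential method for correlation decay [12].

**Lemma 1.** *Let $\beta>0$ and $\rho(x)\doteq x/(1+\beta x)$. Let $p_1,\dots,p_d>0$ and $r_i\doteq\sum_{j\ne i}p_j$. For every $x\in\mathbb R^d$,*

$$\sum_{i\ne j}x_ix_j\ \ge\ -\sum_i\frac{\rho(r_i)}{\rho(p_i)}\,x_i^2 .$$

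The proof is in Appendix A.2.

With the right $\beta$, Lemma 1 shows that for $a<a_c$ the Hessian of $f$ is positive definite wherever the gradient is small. At such points $f$ lies above its tangent plane, as if it were convex.

**Proposition 1.** *Let $G$ be triangle-free and $b>2$. If $\hat p\in(0,1)^m$ satisfies $\nabla_ef(\hat p)<a_c-a$ for every $e\in E$, then*

$$f(p)\ge f(\hat p)+\langle\nabla f(\hat p),p-\hat p\rangle\quad\text{for all }p\in[0,1]^m. \tag{6}$$

*Moreover, if $a<a_c$ then $f$ has exactly one stationary point.*

The proof is in Appendix A.2.

### 3.2 Optimization

By Proposition 1, for easy parameters it suffices to reach a point with a small gradient. N-ESPRESSO does so without modification.

**Theorem 3.1.** *Fix easy parameters. There is a constant $C$ such that, for every triangle-free graph and every $\varepsilon\in(0,1]$, the iterates of N-ESPRESSO satisfy $F(p^K)\le F^*+\varepsilon$ for all $K\ge C\,m^2d_{\max}^4/\varepsilon^2$.*

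The proof is in Appendix A.3.

For $\lambda<2\gamma$, a faster rate is proved in [3]. The new case of interest is $\lambda>2\gamma$ and $\alpha<\alpha_c$, where $F$ is non-convex on every triangle-free graph with an even cycle.

### 3.3 Hardness

Our main result is that, unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm covers any further parameters.

**Theorem 3.2.** *Fix hard parameters. There are an integer $\Delta$ and rationals $c_1<c_2$, depending only on the parameters, such that it is NP-hard to distinguish $F^*\le c_1m$ from $F^*\ge c_2m$ on bipartite graphs with $d_{\max}\le\Delta$.*

The proof is in Appendix A.4.

**Intuition.** With hard labels, every edge contributes $0$ or $1$ to the sums $S_v$, and minimizing a convex function of these sums is a matching-type problem. With probabilities, different edges can switch by different amounts. We build a four-cycle with two optimal states whose switch moves ten attached edges by a small amount, five up and five down. This lets us copy a Boolean value.

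Gadgets with two phases are standard in hardness proofs for spin systems [13, 6], as are pendant trees that adjust local fields [14]. The difficulty here is that the two alternating states of a uniform cycle have the same sums $S_v$, so by Eq. (4) the rest of the graph cannot tell them apart. We must make the state visible while keeping the two states exactly tied.

**Node loads.** We first enlarge the model. For $\kappa,S\ge0$, let $y_\kappa(S)$ be the unique solution $y$ of

$$y=bS+b\kappa e^{-y}, \tag{7}$$

and let $U_\kappa(S)\doteq\int_0^Sy_\kappa$. Note that $U_0(S)=bS^2/2$. A *loaded graph* has a load $\kappa_v\ge0$ at each node, and objective

$$f_{\rm load}(p)\doteq\sum_e\psi(p_e)+\sum_vU_{\kappa_v}(S_v(p)).$$

Loads can be simulated by trees. If we attach a tree $T$ to a node at its root $r$ and minimize over the edges of $T$, the term $bS^2/2$ of that node in Eq. (4) becomes

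$$U_T(S)\doteq\min_{x\in[0,1]^{E(T)}}\Big\{\sum_{e\in E(T)}\psi(x_e)+\frac b2\big(S+S_r(x)\big)^2+\frac b2\sum_{v\in V(T)\setminus\{r\}}S_v(x)^2\Big\}.$$

**Lemma 2.** *For all $\kappa\ge0$ and $\eta>0$ there is a rooted tree $T$ such that $|U_T(S)-U_T(0)-U_\kappa(S)|\le\eta S$ for every $S\ge0$.*

**Two states.** The next lemma is the only place where the reduction uses $a>a_c$.

**Lemma 3.** *Fix hard parameters. There is $\kappa\ge0$ with $y_\kappa(1)\ge(a+b)/2$ such that*

$$\Phi(x,x')\doteq\psi(x)+\psi(x')+2U_\kappa(x+x')$$

*has exactly two global minimizers on $[0,1]^2$. They are $(x^-,x^+)$ and $(x^+,x^-)$ for some $0<x^-<x^+<1$, and the Hessian of $\Phi$ is positive definite at both.*

**The gadget.** Take a four-cycle $v,w,v',w'$, and let $x_1,x_2,x_3,x_4$ be the probabilities of the edges $vw,wv',v'w',w'v$. Node $v$ has load $\kappa+\delta$, and the other three have load $\kappa$, with $\kappa$ from Lemma 3. The nodes $w$ and $w'$ are the *ports*. Each port has five further edges, called *stubs*, with probabilities $s\in[0,1]^5$ at $w$ and $s'\in[0,1]^5$ at $w'$.

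For now we replace the other endpoint of each stub by a linear cost with slope $Y$. The objective of the gadget is then

$$\Gamma(x,s,s')\doteq\sum_{i=1}^4\psi(x_i)+U_{\kappa+\delta}(x_1+x_4)+U_\kappa(x_2+x_3)+P(x_1+x_2,s)+P(x_3+x_4,s'),$$

where $P(S,s)\doteq U_\kappa\big(S+\sum_js_j\big)+\sum_j\big(\psi(s_j)+Ys_j\big)$.

**Lemma 4.** *Fix hard parameters. There are $\delta>0$, $Y>5b$, and $s^-<s^+$ in $(0,1)$ such that $\Gamma$ has exactly two global minimizers. One has $(s,s')=(s^+\mathbf 1,s^-\mathbf 1)$, and the other has $(s,s')=(s^-\mathbf 1,s^+\mathbf 1)$.*

The proofs of Lemmas 2–4 are in Appendix A.4.

To prove Theorem 3.2 we use one gadget per Boolean variable and join the stubs at loaded nodes. Such a node enforces the number of its stubs that take the value $s^+$, which is enough to encode a clause.

### 3.4 Connection with hard STC and the exact model

We now compare Theorem 3.2 with the problems that ESPRESSO relaxes and approximates. The next statement collects known results.

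**Proposition 2.** *Fix any parameters and any $\Delta$. On bipartite graphs with $d_{\max}\le\Delta$:*

1. *a minimizer of $\mathrm C(z)$ over $\{0,1\}^m$ can be found in polynomial time;*
2. *the Glauber dynamics for $\pi_\gamma$ mixes in $O(n\log n)$ steps [9];*
3. *$\log\mathcal Z_\gamma$ and all marginals of $\pi_\gamma$ can be computed within additive error $\varepsilon$, deterministically, in time polynomial in $n$ and $1/\varepsilon$ [10].*

The proof is in Appendix A.5.

Models that are not fully factorized are suggested in [3] as future work. A natural candidate is a mixture of product distributions [15]. Let $F_R^*$ be the minimum of $\mathbb E_q[\mathrm C(z)]-\gamma\mathrm H(q)$ over mixtures $q$ of at most $R$ product distributions, where $\mathrm H$ is the entropy. Then $F_1^*=F^*$, while $F^*_{2^m}=-\gamma\log\mathcal Z_\gamma$ can be approximated efficiently by Proposition 2.

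**Corollary 1.** *Fix hard parameters and let $\Delta$ be as in Theorem 3.2. There is $\varepsilon>0$ such that, unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm outputs any of the following on all bipartite graphs with $d_{\max}\le\Delta$:*

1. *a vector $p$ with $F(p)\le F^*+\varepsilon m$;*
2. *a vector $p$ with $\|p-p^*\|_1\le\varepsilon m$ for some global minimizer $p^*$;*
3. *a vector $p$ with $\mathrm{KL}(q_p\|\pi_\gamma)\le(1+\varepsilon)\min_{p'}\mathrm{KL}(q_{p'}\|\pi_\gamma)$;*
4. *a number within $\varepsilon m$ of $F_R^*$, for some $1\le R\le e^{\varepsilon m}$.*

The proof is in Appendix A.5.

Finally, the lower bound applies to the choice $\alpha=\lambda|\mathcal W|/m$ suggested in [3], at every fixed rational ratio $\gamma/\gamma_c<1$.

**Corollary 2.** *For every rational $\tau\in(0,1)$, the conclusion of Theorem 3.2 holds on instances with $\lambda=1$, $\alpha=\lambda|\mathcal W|/m$, and $\gamma=\tau\gamma_c$, with $\Delta,c_1,c_2$ depending on $\tau$.*

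The proof is in Appendix A.5.

## 4 Conclusion

We classified the complexity of ESPRESSO on triangle-free graphs for all fixed positive rational parameters. Unless $\mathbf P=\mathbf{NP}$, the original algorithm N-ESPRESSO already covers every choice of parameters for which the optimum can be approximated arbitrarily well in polynomial time. For the other choices, the factorized model is NP-hard on bounded-degree bipartite graphs, where the exact model is tractable. On such graphs, guarantees at all temperatures can be obtained by dropping the factorization.

Our degree bound and gap come from compactness arguments and are not explicit. Future work includes determining the complexity for a given small degree, and for variational families that keep the dependencies among the edges at each node.

## References

[1] M. Granovetter. The strength of weak ties. *American Journal of Sociology*, 1973.

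[2] S. Sintos and P. Tsaparas. Using strong triadic closure to characterize ties in social networks. *KDD*, 2014.

[3] L. Oettershagen and I. Sarpe. ESPRESSO: Probabilistic edge strength under triadic pressure. *WSDM*, 2027. arXiv:2611.40916.

[4] M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 2008.

[5] V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. *COLT*, 2018. arXiv:1802.06126.

[6] A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645.

[7] A. Galanis, D. Štefankovič, and E. Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406.

[8] M. Dyer, M. Heinrich, M. Jerrum, and H. Müller. Polynomial-time approximation algorithms for the antiferromagnetic Ising model on line graphs. arXiv:2005.07944.

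[9] Z. Chen, K. Liu, and E. Vigoda. Spectral independence via stability and applications to Holant-type problems. arXiv:2106.03366.

[10] K. He, Z. Li, G. Qiu, and C. Zhang. FPTAS for Holant problems with log-concave signatures. arXiv:2407.04989.

[11] M. Jerrum. The antiferromagnetic Ising model beyond line graphs. arXiv:2602.14915.

[12] L. Li, P. Lu, and Y. Yin. Correlation decay up to uniqueness in spin systems. *SODA*, 2013.

[13] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[14] A. Galanis, D. Štefankovič, and E. Vigoda. The complexity of approximating averages on bounded-degree graphs. arXiv:2004.09238.

[15] T. Jaakkola and M. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

[16] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

[17] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009.

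[18] H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Mathematics of Operations Research*, 2017.

## A Omitted theoretical results

### A.1 Technical preliminaries

**Minimizers are interior.** Each objective that we minimize is a sum of terms $h(x_i)$, one per variable, and a function that is $C^1$ on the closed cube. Since $h'(0^+)=-\infty$ and $h'(1^-)=+\infty$, its global minimizers are interior, and hence stationary.

**Properties of loads.** The map $y\mapsto y-b\kappa e^{-y}$ has derivative at least $1$. Together with Eq. (7) and the implicit function theorem, this gives the following.

- **(L1)** $y_\kappa(S)\ge0$ is smooth in $(\kappa,S)$ and strictly increasing in each argument.
- **(L2)** $y_\kappa'(S)=b/(1+b\kappa e^{-y_\kappa(S)})\in(0,b]$ is non-decreasing in $S$. Hence $U_\kappa$ is strictly convex and $y_\kappa$ is convex.
- **(L3)** If $Y>bS$, then the load $\kappa=(Y/b-S)e^Y>0$ satisfies $y_\kappa(S)=Y$.

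**The source of hardness.** In a *3CNF-5 formula*, every clause has three literals on distinct variables, and every variable occurs in exactly five clauses.

**Theorem A.1** ([16, Proposition 2.1.2]). *There is $\varepsilon_1>0$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least an $\varepsilon_1$ fraction of the clauses.*

### A.2 Proofs for the objective properties

*Proof of Lemma 1.* Since $\frac{\rho(r_i)}{\rho(p_i)}-1=\frac{r_i-p_i}{p_i(1+\beta r_i)}$, the claim is equivalent to

$$\Big(\sum_ix_i\Big)^2+\sum_i\frac{r_i-p_i}{p_i(1+\beta r_i)}\,x_i^2\ \ge\ 0. \tag{8}$$

This is clear if $r_i\ge p_i$ for all $i$. Otherwise, we may assume that $\theta\doteq p_1-r_1>0$.

For $j\ne1$ let $u_j\doteq r_1-p_j\ge0$. Then $r_j=p_1+u_j$ and $r_j-p_j=\theta+2u_j>0$. Since $\theta\le p_1$,

$$(\theta+2u_j)(1+\beta p_1)-\theta(1+\beta r_j)=u_j(2+2\beta p_1-\beta\theta)\ge0 .$$

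Hence $w_j\doteq\frac{p_j(1+\beta r_j)}{r_j-p_j}$ satisfies $0<w_j\le p_j(1+\beta p_1)/\theta$, and

$$1+\sum_{j\ne1}w_j\le1+\frac{r_1(1+\beta p_1)}\theta=\frac{p_1(1+\beta r_1)}\theta .$$

Writing $x_1=\sum_ix_i-\sum_{j\ne1}x_j$ and applying the Cauchy–Schwarz inequality, we get

$$x_1^2\le\frac{p_1(1+\beta r_1)}\theta\Big[\Big(\sum_ix_i\Big)^2+\sum_{j\ne1}\frac{x_j^2}{w_j}\Big],$$

which rearranges to Eq. (8). ∎

*Proof of Proposition 1.* Take any reals $a_e<a_c$, $e\in E$, and let $\tilde f(p)\doteq f(p)-\sum_e(a_e-a)p_e$. We show that $\tilde f$ has exactly one stationary point, which is then its global minimizer.

Both claims follow from this. Choosing $a_e=a+\nabla_ef(\hat p)$ makes $\hat p$ stationary for $\tilde f$, and $\tilde f(p)\ge\tilde f(\hat p)$ is Eq. (6). If $a<a_c$, choosing $a_e=a$ gives the second claim.

**Bounding the wedge pressure.** Let $p$ be a stationary point of $\tilde f$, and write $c_e=c_e(p)$. By Eqs. (2) and (5), and since $\log u\le u-1$,

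$$bc_e=a_e-\operatorname{logit}p_e<\frac1{1-t}+\log\frac{t(1-p_e)}{(1-t)p_e}\le\frac t{1-t}+\frac{t(1-p_e)}{(1-t)p_e}=\frac t{(1-t)p_e}.$$

As $t/(1-t)=2bt^2$, we obtain $c_e/2<t^2/p_e$.

**The Hessian at a stationary point.** The Hessian of $\tilde f$ is $D+bM$, where $D\doteq\operatorname{diag}(h''(p_e))$. We apply Lemma 1 with $\beta\doteq\frac1{t(1-2t)}$ to the edges at each node. For $e=\{u,v\}$, the two values of $r$ are $S_u-p_e$ and $S_v-p_e$, which sum to $c_e$. Since $\rho$ is concave,

$$x^\top Mx\ \ge\ -\sum_e\frac{2\rho(c_e/2)}{\rho(p_e)}\,x_e^2\quad\text{for all }x\in\mathbb R^m .$$

Comparing the coefficients of $1$, $p_e$, and $p_e^2$ verifies the identity

$$\frac t{1-t}(1-p_e)(1+\beta p_e)=p_e+\beta t^2-\frac{\beta t}{1-t}(p_e-t)^2 .$$

Using this identity and the fact that $\rho$ is strictly increasing,

$$\frac{2b\,\rho(c_e/2)}{\rho(p_e)}<\frac{2b\,\rho(t^2/p_e)}{\rho(p_e)}=\frac t{1-t}\cdot\frac{1+\beta p_e}{p_e(p_e+\beta t^2)}\le\frac1{p_e(1-p_e)}=h''(p_e).$$

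Thus $D+bM$ is positive definite at every stationary point.

**Uniqueness.** We count fixed points with signs, as done for the Bethe free energy in [17]. The stationary points of $\tilde f$ are the fixed points of the map $\mathcal T(p)_e\doteq\sigma(a_e-bc_e(p))$, which sends $[0,1]^m$ into $(0,1)^m$.

The linear homotopy from $\mathcal T$ to the constant map $\frac12\mathbf 1$ has no fixed point on the boundary. Hence $\mathrm{id}-\mathcal T$ has Brouwer degree $1$ at the origin. At a fixed point, its Jacobian is $D^{-1}(D+bM)$, which has positive determinant. Every fixed point therefore contributes $+1$ to the degree, so there is exactly one. ∎

### A.3 Proof for the optimization with N-ESPRESSO

*Proof of Theorem 3.1.* Let $g^k\doteq\nabla f(p^k)$ and $u^k\doteq p^{k+1}-p^k$, and let $D_h$ be the Bregman divergence of $\sum_eh(p_e)$.

**Descent.** We use the standard argument of [18]. Since $\|M\|\le B$ and $h''\ge4$, we have $\nabla^2f\preceq L\operatorname{diag}(h''(p_e))$. Hence

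$$f(p^{k+1})\le f(p^k)+\langle g^k,u^k\rangle+L\,D_h(p^{k+1},p^k).$$

By Eq. (3), $\langle g^k,u^k\rangle=-L\,[D_h(p^{k+1},p^k)+D_h(p^k,p^{k+1})]$. Therefore

$$f(p^k)-f(p^{k+1})\ge L\,D_h(p^k,p^{k+1})\ge2L\|u^k\|_2^2. \tag{9}$$

**Some gradient is small.** By Eqs. (2) and (3), $g^{k+1}=(1-\frac1L)g^k+\frac1L(Lb\,Mu^k)$. The convexity of the squared norm and Eq. (9) give

$$\|g^{k+1}\|_2^2\le\Big(1-\frac1L\Big)\|g^k\|_2^2+\frac{b^2B^2}2\big(f(p^k)-f(p^{k+1})\big).$$

We sum over $k<K$. Since $L,B=O(d_{\max})$, $\|g^0\|_2^2=O(md_{\max}^2)$, and $f(p^0)-\min f=O(md_{\max})$,

$$\sum_{k<K}\|g^k\|_2^2\le L\Big(\|g^0\|_2^2+\frac{b^2B^2}2\big(f(p^0)-\min f\big)\Big)=O(md_{\max}^4).$$

For a large enough constant $C$, some $k<K$ thus has $\|g^k\|_2\le\varepsilon/(\gamma\sqrt m)$, and also $\|g^k\|_2<a_c-a$ if $b>2$.

**Optimality.** Eq. (6) holds at $\hat p=p^k$, by convexity if $b\le2$ and by Proposition 1 otherwise. Together with Eq. (9), this yields

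$$f(p^K)\le f(p^k)\le\min f+\|g^k\|_1\le\min f+\varepsilon/\gamma .$$

Multiplying by $\gamma$ concludes the proof. ∎

The iteration (3) is $2$-Lipschitz in the $\ell_\infty$ norm of the logits. Hence $O(K)$ bits of precision suffice, and the running time is also polynomial in the bit model.

### A.4 Proofs for the hardness result

*Proof of Lemma 2.* For $\kappa=0$ we take a single node, so assume $\kappa>0$. For an integer $J\ge2$, define $\zeta>0$ by $\zeta e^{b\zeta}=Je^a$, and let $N\doteq\lceil\kappa e^{b\zeta-a}\rceil$. The root of $T$ has $N$ children, and each child has $J$ leaves. Below, $o(1)$ refers to $J\to\infty$. It is uniform in $S\ge0$, in the indices, and in the choice of a minimizer.

Fix $S$ and a minimizer in the definition of $U_T(S)$. Let $x_i$ be its value on the edge from the root to child $i$, and let $z_{ij}$ be its values on the leaf edges of that child. Let $Z_i\doteq\sum_jz_{ij}$ and $y\doteq b(S+\sum_ix_i)\ge0$. The stationarity conditions are

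$$\operatorname{logit}z_{ij}=a-b(x_i+Z_i-z_{ij}),\qquad\operatorname{logit}x_i=a+bx_i-y-bZ_i .$$

The first gives $Z_i\ge J\sigma(a-b-bZ_i)$, so $Z_i\to\infty$ uniformly. Both $x_i$ and $z_{ij}$ are at most $e^{a+b-bZ_i}=o(1)$. Substituting this back,

$$z_{ij}=(1+o(1))\,e^{a-bZ_i},\qquad x_i=(1+o(1))\,e^{a-y-bZ_i}.$$

Summing the first relation over $j$ gives $\log Z_i+bZ_i=\log\zeta+b\zeta+o(1)$, hence $Z_i=\zeta+o(1)$. Summing the second over $i$, and using $\zeta\to\infty$, gives $\sum_ix_i=(1+o(1))\kappa e^{-y}$. Thus $y-b\kappa e^{-y}=bS+o(1)$. Comparing with Eq. (7), we get $|y-y_\kappa(S)|\le\eta$ for all $S$, once $J$ is large.

Finally, $U_T(S)-bS^2/2$ is a minimum of affine functions of $S$ with slopes in $[0,bN]$. It is therefore concave and Lipschitz, and $y-bS$ is a supergradient at $S$. Hence $|U_T'-y_\kappa|\le\eta$ almost everywhere, and the claim follows by integration. ∎

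*Proof of Lemma 3.* We distinguish two cases.

**Case $a_c<a\le b$.** We take $\kappa=0$, so that $y_\kappa(1)=b\ge(a+b)/2$ and

$$\Phi(x,x')=h(x)+h(x')-a(x+x')+2bxx'.$$

Let $\varphi(x)\doteq\sigma(a-2bx)$, which is decreasing. A point is stationary iff $x'=\varphi(x)$ and $x=\varphi(x')$. The Hessian has positive diagonal entries and determinant $h''(x)h''(x')-4b^2$.

The only stationary point on the diagonal is $(x_0,x_0)$, where $\operatorname{logit}x_0+2bx_0=a$. The left-hand side is increasing, and equals $a_c$ at $t$ and $b$ at $\frac12$. Thus $t<x_0\le\frac12$, and $h''(x_0)<h''(t)=2b$. The Hessian at $(x_0,x_0)$ is indefinite, so every global minimizer is off the diagonal.

Consider a stationary point with $x<x'$, and let $Q\doteq\frac{x'(1-x)}{x(1-x')}>1$. Subtracting the two stationarity equations gives $\log Q=2b(x'-x)$. Since $\log Q<Q^{1/2}-Q^{-1/2}$,

$$4b^2(x'-x)^2<\frac{(Q-1)^2}Q=(x'-x)^2\,h''(x)h''(x').$$

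Hence the Hessian is positive definite, and $(\varphi\circ\varphi)'(x)=4b^2/(h''(x)h''(x'))<1$.

Stationary points with $x<x'$ correspond exactly to the zeros of $\varphi(\varphi(x))-x$ in $(0,x_0)$. This function has a negative derivative at each of these zeros, so there is at most one. As a global minimizer exists and $\Phi$ is symmetric, the claim follows.

**Case $a>b$.** By (L3) we can choose $\kappa$ with $y_\kappa(1)=(a+b)/2$. Letting $\chi(x)\doteq h(x)+bx(1-x)$, we have

$$\Phi(x,x')=\chi(x)+\chi(x')+\big[2U_\kappa(x+x')-(a+b)(x+x')\big].$$

The bracket is a strictly convex function of $x+x'$, minimized at $x+x'=1$.

The function $\chi$ is symmetric about $\frac12$. Its derivative is strictly convex on $[\frac12,1)$, vanishes at $\frac12$ with slope $4-2b<0$, and tends to $+\infty$. So $\chi'$ has exactly one zero $x^+$ in $(\frac12,1)$, and $\chi''(x^+)>0$. The global minimizers of $\chi$ are therefore $x^+$ and $x^-\doteq1-x^+$.

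All three terms of $\Phi$ are minimized simultaneously exactly at $(x^-,x^+)$ and $(x^+,x^-)$. At these points the Hessian is at least $\chi''(x^+)I$. ∎

*Proof of Lemma 4.* We proceed in four steps.

**The uniform cycle.** With indices modulo $4$, let

$$\Gamma_0(x)\doteq\sum_{i=1}^4\big[\psi(x_i)+U_\kappa(x_i+x_{i+1})\big]=\frac12\sum_{i=1}^4\Phi(x_i,x_{i+1}).$$

By Lemma 3, the global minimizers of $\Gamma_0$ are exactly $(x^-,x^+,x^-,x^+)$ and $(x^+,x^-,x^+,x^-)$, and its Hessian is positive definite at both.

Let $\mathcal B_1,\mathcal B_2\subset(0,1)^4$ be disjoint closed balls of equal radius around these two points, in this order. We take the radius so small that the Hessian of $\Gamma_0$ is positive definite on both balls and $x_1<x_4$ on $\mathcal B_1$.

**Eliminating the stubs.** Let $S\in[0,2]$. A minimizer of $P(S,\cdot)$ satisfies

$$\psi'(s_j)+Y+y_\kappa\Big(S+\sum_is_i\Big)=0,$$

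and therefore $s_j\le e^{a+2b-Y}$ for all $j$. For large $Y$, all minimizers thus lie in $(0,\frac1{2b})^5$. On this set $P(S,\cdot)$ is strictly convex, since $\psi''>0$ on $(0,\frac1{2b})$. Hence the minimizer is unique, and by symmetry it has the form $\hat s(S)\mathbf 1$.

By the implicit function theorem,

$$\hat s'(S)=-\frac{y_\kappa'(S+5\hat s)}{\psi''(\hat s)+5y_\kappa'(S+5\hat s)}<0 .$$

As $Y\to\infty$ we have $\hat s\to0$ and $\psi''(\hat s)\to\infty$, so $\hat s'\to0$ by (L2), all uniformly in $S$. The function $\tilde U(S)\doteq\min_sP(S,s)$ satisfies

$$\tilde U'(S)=y_\kappa\big(S+5\hat s(S)\big)>y_\kappa(S). \tag{10}$$

It follows that $\tilde U-\tilde U(0)\to U_\kappa$ in $C^2([0,2])$.

**Exactly two minimizers.** Let $\tilde\Gamma(x)\doteq\min_{s,s'}\Gamma(x,s,s')-2\tilde U(0)$. By the previous step and (L1), the difference $\tilde\Gamma-\Gamma_0$ tends to $0$ in $C^2([0,1]^4)$ as $\delta\to0$ and $Y\to\infty$. We can thus fix $\delta>0$ and $Y>5b$ such that $\tilde\Gamma$ is strictly convex on each ball and has all its global minimizers in $\mathcal B_1\cup\mathcal B_2$.

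The reflection $(x_1,x_2,x_3,x_4)\mapsto(x_4,x_3,x_2,x_1)$ preserves $\tilde\Gamma$, exchanges the balls, and exchanges the ports. Hence there is exactly one global minimizer in each ball, and each is the reflection of the other.

**The ports see the state.** Let $x$ be the minimizer in $\mathcal B_1$. Since $\hat s$ is strictly decreasing, it remains to show that $x_1+x_2\ne x_3+x_4$.

Suppose that both sums equal $S$. Then $x_4-x_1=x_2-x_3=2r$ for some $r>0$. With $A\doteq x_1+x_4$ and $A'\doteq x_2+x_3$, stationarity gives

$$\psi'(x_1)=\psi'(x_4)=-y_{\kappa+\delta}(A)-\tilde U'(S),\qquad\psi'(x_2)=\psi'(x_3)=-y_\kappa(A')-\tilde U'(S). \tag{11}$$

Thus both $A/2$ and $A'/2$ are zeros of the function $z\mapsto\int_{-r}^r\psi''(z+u)\,du$ on $(r,1-r)$. Like $\psi''$, this function is strictly convex and symmetric about $\frac12$. Hence $A=A'$ or $A+A'=2$.

If $A=A'$, then $x_1=x_3$, and Eq. (11) gives $y_{\kappa+\delta}(A)=y_\kappa(A)$. This contradicts (L1).

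If $A+A'=2$, then $S=1$ and $x_2=1-x_1$, so $\psi'(x_1)+\psi'(x_2)=-2(a+b)$. By Eqs. (10) and (11), (L1), the convexity of $y_\kappa$, and Lemma 3,

$$2(a+b)=y_{\kappa+\delta}(A)+y_\kappa(2-A)+2\tilde U'(1)>4y_\kappa(1)\ge2(a+b),$$

which is again a contradiction. ∎

*Proof of Theorem 3.2.* We reduce from Theorem A.1. Consider a 3CNF-5 formula with $\nu$ clauses, and hence $3\nu/5$ variables. We extend each clause with two new *slack* variables. A clause is satisfied iff its slack variables can be set so that exactly three of the five literals of the extended clause are true.

**The loaded graph.** We take one gadget from Lemma 4 for each original or slack variable. Port $w$ represents the variable, and port $w'$ its negation. In each of the two minimizers of the gadget, we regard as true the literal whose stubs have value $s^+$. The stubs end at new nodes, called *hubs*, and each hub $u$ has a *target* $\theta_u$:

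- Each clause has a *main* hub, joined to the ports of its five literals, with target $3s^++2s^-$.
- Each clause has a *mirror* hub, joined to the five opposite ports, with target $2s^++3s^-$.
- Each slack variable has four *filler* hubs, each joined to both its ports, with target $s^++s^-$.

Every port has exactly five stubs. The graph is simple, has maximum degree $7$, and has fewer than $21\nu$ nodes. It is bipartite, with the ports forming one side.

Since $Y>5b\ge b\theta_u$, by (L3) we can give hub $u$ a load $\kappa_u$ with $y_{\kappa_u}(\theta_u)=Y$. Each stub belongs to one gadget and one hub, so the terms in $Y$ cancel in

$$f_{\rm load}(p)=\sum_{\text{gadgets}}\Gamma+\sum_{\text{hubs }u}\big[U_{\kappa_u}(S_u)-YS_u\big]. \tag{12}$$

By (L2), the term of hub $u$ is uniquely minimized at $S_u=\theta_u$. We define the *excess* of a term in Eq. (12) as its value minus its minimum. Let $E_0$ be the sum of these minima.

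**Satisfiable formulas.** Extend a satisfying assignment to the slack variables, so that every extended clause has exactly three true literals. Put each gadget in the corresponding minimizer. Then every hub meets its target, so $\min f_{\rm load}=E_0$.

**Formulas far from satisfiable.** Let $\omega\doteq s^+-s^->0$. By compactness there is $\varepsilon_0>0$, independent of the formula, with two properties:

- a gadget with excess below $\varepsilon_0$ is within $\ell_\infty$ distance $\omega/10$ of one of its two minimizers;
- a hub with excess below $\varepsilon_0$ has $|S_u-\theta_u|<\omega/2$.

Given any $p$, round each gadget to a nearest minimizer in $\ell_\infty$ distance. This defines an assignment.

Suppose that the main hub $u$ and the five gadgets of a clause all have excess below $\varepsilon_0$. Then the rounded stubs at $u$ sum to a value at distance less than $\omega$ from $\theta_u$. This sum differs from $\theta_u$ by an integer multiple of $\omega$, so it equals $\theta_u$. Thus exactly three of the five literals are true, and the original clause is satisfied.

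Each violated clause can therefore be charged to a term with excess at least $\varepsilon_0$, and no term is charged more than five times. If every assignment violates at least $\varepsilon_1\nu$ clauses, we obtain

$$\min f_{\rm load}\ge E_0+\varepsilon_0\varepsilon_1\nu/5 .$$

**Removing the loads.** At most five distinct loads occur, and they do not depend on the formula. For each, we fix a tree from Lemma 2 with $\eta\doteq\varepsilon_0\varepsilon_1/3000$. We obtain $G$ by attaching to each node $v$ a copy $T_v$ of the tree for its load. Then $G$ is bipartite, and its degree is at most a constant $\Delta$. It is built in polynomial time, since the construction only needs the formula and these fixed trees.

Minimizing Eq. (4) over the tree edges leaves $\sum_e\psi(p_e)+\sum_vU_{T_v}(S_v)$, where the sums range over the loaded graph. Let $E_1\doteq\sum_vU_{T_v}(0)$. By Lemma 2,

$$\big|\min f-E_1-\min f_{\rm load}\big|\le7\eta\cdot21\nu<\varepsilon_0\varepsilon_1\nu/20 .$$

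Hence $\min f\le E_0+E_1+\varepsilon_0\varepsilon_1\nu/20$ for satisfiable formulas, while $\min f\ge E_0+E_1+3\varepsilon_0\varepsilon_1\nu/20$ in the other case of Theorem A.1.

The numbers of gadgets and of hubs of each type are fixed multiples of $\nu$. So are $E_0$, $E_1$, and $m$. Since $F^*=\gamma\min f+\alpha m$, the two bounds become distinct constant multiples of $m$. We choose rationals $c_1<c_2$ between these constants, concluding the proof. ∎

### A.5 Proofs for the connections with hard STC and the exact model

*Proof of Proposition 2.* (1) We have $\mathrm C(z)=\alpha m-\alpha\sum_ez_e+\lambda\sum_v\binom{S_v(z)}2$. Direct each edge from the left side to the right side, with capacity $1$ and cost $-\alpha$. Join a source to each left node, and each right node to a sink, by parallel unit arcs of costs $0,\lambda,2\lambda,\dots,(\Delta-1)\lambda$. An integral flow of minimum cost, over all flow values, gives a minimizer of $\mathrm C$.

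(2) Under $\pi_\gamma$, a labeling has weight $e^a$ for each strong edge and $e^{-b}<1$ for each pair of adjacent strong edges. This is an antiferromagnetic two-spin edge model. By [9, Theorem 4], the Glauber dynamics of any such model with fixed parameters mixes in $O(n\log n)$ steps on graphs of bounded degree.

(3) Let $\phi(j)\doteq\exp\big(aj/2-b\binom j2\big)$ and $\Xi(G)\doteq\sum_z\prod_v\phi(S_v(z))$, so that $\mathcal Z_\gamma=e^{-am}\Xi(G)$. By [10, Theorem 3], such a sum has a deterministic fully polynomial approximation scheme on graphs of bounded degree whenever $\phi$ is log-concave, $\phi(0)>0$, and $\phi(1)/\phi(0)$ is bounded. These conditions hold here. The marginals follow from $\pi_\gamma(z_e=0)=\Xi(G-e)/\Xi(G)$. ∎

*Proof of Corollary 1.* Let $\mu\doteq(c_2-c_1)/4$. For small enough $\varepsilon$, we show that each output yields a value within $\mu m$ of $F^*$. Since $F$ can be evaluated to any fixed precision in polynomial time, this decides the problem of Theorem 3.2.

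(1) It suffices to take $\varepsilon\le\mu$.

(2) Since $h$ is continuous on $[0,1]$, there is a constant $C'$ with $\gamma|h(x)-h(x')|\le\mu/2+C'|x-x'|$ for all $x,x'$. Hence $F(p)-F^*\le\mu m/2+(\alpha+2\lambda\Delta+C')\varepsilon m$.

(3) We have $F^*\le F(\mathbf 0)=\alpha m$ and $\mathcal Z_\gamma\le2^m$. By Eq. (1),

$$F(p)-F^*\le\varepsilon(F^*+\gamma\log\mathcal Z_\gamma)\le\varepsilon(\alpha+\gamma\log2)m .$$

(4) The entropy of a mixture of $R$ distributions exceeds the average entropy of its components by at most $\log R$ (see [15]). Hence $F^*-\gamma\log R\le F_R^*\le F^*$, and the output is within $(1+\gamma)\varepsilon m$ of $F^*$. ∎

*Proof of Corollary 2.* We apply Theorem 3.2 with $\alpha=\lambda=1$ and $\gamma=\tau/2$. These parameters are hard, since $a=b>2>a_c$. The graph constructed in its proof contains a four-cycle, so $\gamma_c=1/2$ and $\gamma=\tau\gamma_c$.

Every edge of this graph lies in at least two wedges, hence $|\mathcal W|\ge m$. We add $|\mathcal W|-m$ isolated edges, after which $\lambda|\mathcal W|/m=1=\alpha$. The number of added edges is a fixed multiple of $\nu$, and each adds the same constant to $F^*$. The two cases thus remain separated by a constant multiple of the new number of edges. ∎
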